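# A fixed-time proof of asymptotic optimality in sequential multiple testing with asynchronous decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent data streams are observed sequentially, a binary hypothesis is tested in each, and the number of signals is known to lie between given bounds. Xing and Fellouris introduced a procedure that decides on each stream at its own time. They proved that, as the familywise error rates vanish, it minimizes the expected decision time to first order, in every stream and under every signal configuration. A short, self-contained proof of this theorem is given. The distribution of a single statistic at a deterministic time is shown to bound the tail of the decision time from above for their procedure, and from below for every competitor. The theorem follows directly from these two inequalities, and an almost sure assumption of the original result is needed only in probability. The extensions to composite hypotheses and to other error metrics are also established.

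## 1. Introduction

When several sensors, communication channels or clinical endpoints are monitored in parallel, one wants to learn early which of them carry a signal, with a guarantee on the overall probability of error. In one line of work, all decisions are announced together (De and Baron, 2012; Song and Fellouris, 2017, 2019; He and Bartroff, 2021). In another, each stream is abandoned when its own decision is announced (Bartroff and Song, 2014).

Xing and Fellouris (2023), henceforth XF, studied a third setup, where decisions are announced at different times but every stream remains under observation. Their main result, Theorem 5.1 of that paper, gives a single procedure that is asymptotically optimal for all streams and all signal configurations. It allows arbitrary bounds on the number of signals, as well as temporal dependence. The recent theories of Xing (2026) and Liu and Song (2026) concern i.i.d. data and a common decision time, so they do not contain it.

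The proof in XF follows the classical scheme for non-i.i.d. data (Lai, 1981; Tartakovsky et al., 2014, Chapter 3). For the lower bound, the measure is changed at the random decision time. This leaves the running maximum of a log-likelihood ratio, which is controlled by a separate lemma and a strong law, and the result is then optimized over alternative configurations. For the upper bound, a first-passage lemma is imported from Song and Fellouris (2019).

In the present paper, we replace these steps by two inequalities for one statistic $S(n)$ at one deterministic time $n$. For a signal stream $i$, they read

$$
\mathrm P_A(\hat T_i>n)\le \mathrm P_A(S(n)<h),\qquad 
\mathrm P_A(T_i>n)\ge \mathrm P_A(S(n)\le x)-\beta-K\alpha e^{x}.
$$

Here $\hat T_i$ is the decision time of the XF procedure, $h$ is one of its thresholds, $T_i$ is the decision time of any procedure with error rates at most $\alpha,\beta$, and $x$ is arbitrary. Each inequality takes a few lines and needs no limit assumption. The constant in the theorem is just the limit of $S(n)/n$. The lemma on running maxima, the strong law, the first-passage lemma and the optimization all disappear.

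The tools are known. Changing the measure at a fixed time is the argument behind the strong converse to Stein's lemma. Garivier and Kaufmann (2021, Lemma 3 and Theorem 4 of the arXiv version) apply it to the event that a sequential test has stopped by time $n$, for i.i.d. Gaussian data, and pair it with a tail-sum upper bound. Theirs is the closest earlier argument that we know. The procedure, its thresholds and the alternative configurations we use are those of XF, and our error bound is their application of the method of Wald (1945), with the cases merged. Our contribution is the reduction of both sides of the theorem to the same statistic, and the shorter proof under a weaker hypothesis that results.

We formulate the problem in Section 2, recall the procedure in Section 3 and analyze it in Section 4. The theorem is stated in Section 5 and extended in Sections 6 and 7, and we conclude in Section 8. Appendix A contains its entire proof, and Appendix B the proof for composite hypotheses.

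We write $[K]=\{1,\dots,K\}$, and $\wedge,\vee$ for minimum and maximum. The relations $x\sim y$ and $x\gtrsim y$ mean $x/y\to1$ and $\liminf x/y\ge1$. We set $\inf\emptyset=\infty$ and $\infty\cdot0=0$.

## 2. Problem formulation

Let $X_k=\{X_k(n),\,n\in\mathbb N\}$, $k\in[K]$, be independent streams. Let $\mathcal F_k(n)$ be generated by the first $n$ observations of stream $k$, and $\mathcal F(n)$ by those of all streams. The law of $X_k$ is either $\mathrm P_k^1$ (*signal*) or $\mathrm P_k^0$ (*noise*). For $A\subseteq[K]$, we write $\mathrm P_A$ for the joint law when $A$ is the set of signals. This set is known to belong to

$$
\Pi=\{A\subseteq[K]: l\le|A|\le u\},\qquad 0\le l\le u\le K,\quad u>0,\quad l<K.
$$

A procedure $\chi$ specifies, for each $k$, an almost surely finite $\{\mathcal F(n)\}$-stopping time $T_k$ and an $\mathcal F(T_k)$-measurable decision $D_k\in\{0,1\}$, where $1$ stands for signal. The family $\Delta(\alpha,\beta)$ consists of the procedures such that, for every $A\in\Pi$,

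$$
\mathrm P_A(\exists\, j\notin A: D_j=1)\le\alpha,\qquad \mathrm P_A(\exists\, i\in A: D_i=0)\le\beta. \tag{2.1}
$$

The optimal expected decision time in stream $k$ is

$$
\mathcal L_{k,A}(\alpha,\beta)=\inf\{\mathrm E_A[T_k]:\chi\in\Delta(\alpha,\beta)\}.
$$

### 2.1. Distributional assumptions

The measures $\mathrm P_k^1$ and $\mathrm P_k^0$ are equivalent on each $\mathcal F_k(n)$, and $\lambda_k(n)$ denotes the log-likelihood ratio of the first against the second. We assume that there are $I_k,J_k>0$ such that, for every $k$ and $\epsilon>0$,

$$
\mathrm P_k^1\big(\lambda_k(n)>n(I_k+\epsilon)\big)\to0,\qquad 
\mathrm P_k^0\big(-\lambda_k(n)>n(J_k+\epsilon)\big)\to0, \tag{2.2}
$$

$$
\sum_{n}\mathrm P_k^1\big(\lambda_k(n)\le n(I_k-\epsilon)\big)<\infty,\qquad 
\sum_{n}\mathrm P_k^0\big(-\lambda_k(n)\le n(J_k-\epsilon)\big)<\infty. \tag{2.3}
$$

**Remark 2.1.** Condition (2.3) is (2.17) of XF. Their condition (2.16) requires $\limsup\lambda_k(n)/n\le I_k$ and $\limsup(-\lambda_k(n))/n\le J_k$ almost surely, under $\mathrm P_k^1$ and $\mathrm P_k^0$ respectively. It implies (2.2), so every model that they allow is covered here.

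### 2.2. Notations

We set $\mathcal I_A=\min_{i\in A}I_i$ and $\mathcal J_A=\min_{j\notin A}J_j$. The ordered log-likelihood ratios are $\lambda_{(1)}(n)\ge\dots\ge\lambda_{(K)}(n)$. For a given $A$, we put

$$
(Z_k(n),\mu_k)=\begin{cases}(\lambda_k(n),\,I_k),&k\in A,\\ (-\lambda_k(n),\,J_k),&k\notin A.\end{cases}
$$

## 3. The sequential multiple testing procedure

Given thresholds $a,b,c,d>0$, the procedure $\hat\chi$ of XF is defined by

$$
\begin{aligned}
\hat T_{k,1}&=\inf\{n:\lambda_k(n)\ge a\wedge(\lambda_{(l+1)}(n)+c)\},\\
\hat T_{k,2}&=\inf\{n:\lambda_k(n)\le (-b)\vee(\lambda_{(u)}(n)-d)\},
\end{aligned}
$$

with $\hat T_k=\hat T_{k,1}\wedge\hat T_{k,2}$ and $\hat D_k=\mathbf 1\{\hat T_k=\hat T_{k,1}\}$. When $l=u$ we set $a=b=\infty$, which gives their rule for a known number of signals. All other thresholds are finite.

**Remark 3.1 (Symmetry).** Interchanging the two hypotheses in every stream replaces $\lambda_k$, $A$ and $(l,u)$ by $-\lambda_k$, $A^c$ and $(K-u,K-l)$. It swaps $(I_k,\alpha,a,c,\hat T_{k,1})$ with $(J_k,\beta,b,d,\hat T_{k,2})$. We bound $\hat T_{k,1}$ and $\hat T_{k,2}$ separately, so ties between them play no role. Hence it suffices to treat false positives and decision times in signal streams.

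## 4. Analysis

The results of this section do not use (2.2) or (2.3).

### 4.1. Error control

**Proposition 4.1.** *For any thresholds and any $A\in\Pi$,*

$$
\begin{aligned}
\mathrm P_A(\exists\, j\notin A:\hat T_{j,1}<\infty)&\le|A^c|\,(e^{-a}+|A|e^{-c}),\\
\mathrm P_A(\exists\, i\in A:\hat T_{i,2}<\infty)&\le|A|\,(e^{-b}+|A^c|e^{-d}).
\end{aligned}
$$

*Proof.* See Appendix A. ∎

These bounds equal $\alpha$ and $\beta$ when $l=u=m$ and

$$
c=\log\frac{m(K-m)}{\alpha},\qquad d=\log\frac{m(K-m)}{\beta}. \tag{4.1}
$$

When $l<u$, take

$$
a=\log\frac K\alpha,\quad b=\log\frac K\beta,\quad c=\log\frac{(K-l)K}{\alpha},\quad d=\log\frac{uK}{\beta}. \tag{4.2}
$$

Since $|A^c|\le K-l$, the first bound is then at most $\alpha|A^c|/K+\alpha|A|/K=\alpha$. Likewise, the second is at most $\beta$.

### 4.2. Decision times

Fix $A\in\Pi$ and $i\in A$. If $|A|>l$, stream $i$ can be turned into a noise without leaving $\Pi$. If $|A|=l$, some noise must become a signal in its place. Accordingly, we define

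$$
(S(n),h)=\begin{cases}
\big(\lambda_i(n),\ a\big),&|A|>l,\\
\big(\lambda_i(n)-\max_{j\notin A}\lambda_j(n),\ c\big),&|A|=l.
\end{cases}
$$

The threshold $h$ is finite in both cases, because $|A|>l$ forces $l<u$.

**Proposition 4.2.** *For every $n\in\mathbb N$, $x\in\mathbb R$ and $\chi\in\Delta(\alpha,\beta)$,*

$$
\mathrm P_A(\hat T_{i,1}>n)\le \mathrm P_A(S(n)<h), \tag{4.3}
$$

$$
\mathrm P_A(T_i>n)\ge \mathrm P_A(S(n)\le x)-\beta-K\alpha e^{x}. \tag{4.4}
$$

*Proof.* See Appendix A. ∎

## 5. Asymptotic optimality

**Theorem 5.1.** *Suppose that (2.2) and (2.3) hold. Let the thresholds be chosen so that $\hat\chi\in\Delta(\alpha,\beta)$ for all $\alpha,\beta\in(0,1)$, and so that the finite ones satisfy*

$$
a,c\sim|\log\alpha|,\qquad b,d\sim|\log\beta|\qquad\text{as }\alpha,\beta\to0. \tag{5.1}
$$

*The choices (4.1) and (4.2) meet these requirements. Then, for every $A\in\Pi$, $i\in A$ and $j\notin A$, as $\alpha,\beta\to0$ at arbitrary rates,*

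$$
\mathrm E_A[\hat T_i]\sim\mathcal L_{i,A}(\alpha,\beta)\sim\frac{|\log\alpha|}{I_i+\mathcal J_A\,\mathbf 1\{|A|=l\}}, \tag{5.2}
$$

$$
\mathrm E_A[\hat T_j]\sim\mathcal L_{j,A}(\alpha,\beta)\sim\frac{|\log\beta|}{J_j+\mathcal I_A\,\mathbf 1\{|A|=u\}}. \tag{5.3}
$$

*Proof.* See Appendix A. ∎

## 6. Generalization to parametric composite hypotheses

We next recover Theorem 7.1 of XF, which uses adaptive likelihood ratios (Robbins and Siegmund, 1974; Song and Fellouris, 2019).

Stream $k$ now has law $\mathrm P_{k,\theta}$, $\theta\in\Theta_k$, and the hypotheses are disjoint sets $\Theta_k^0,\Theta_k^1\subseteq\Theta_k$. Let $\boldsymbol\Theta_A$ consist of the vectors $\boldsymbol\theta$ with $\theta_k\in\Theta_k^1$ for $k\in A$ and $\theta_k\in\Theta_k^0$ for $k\notin A$. The family $\Delta^*(\alpha,\beta)$ is defined by imposing (2.1) under every joint law $\mathrm P_{\boldsymbol\theta}$ with $\boldsymbol\theta\in\boldsymbol\Theta_A$ and $A\in\Pi$.

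### 6.1. The sequential test

Let $\ell_k(n,\theta)$ be the log-likelihood in stream $k$, with $\ell_k(0,\theta)=0$. It is taken to be finite and jointly measurable, so that the increments below are defined. Given $\mathcal F(n)$-measurable estimators $\hat\theta_k(n)$, with $\hat\theta_k(0)$ deterministic, set

$$
\ell_k^*(n)=\sum_{t=1}^n\big[\ell_k(t,\hat\theta_k(t-1))-\ell_k(t-1,\hat\theta_k(t-1))\big],\qquad 
\ell_k^s(n)=\sup_{\theta\in\Theta_k^s}\ell_k(n,\theta),\quad s=0,1.
$$

Suppressing $n$, the test statistic is

$$
\lambda_k^*=\begin{cases}\ell_k^*-\ell_k^0,&\ell_k^0<\ell_k^1\wedge\ell_k^*,\\ \ell_k^1-\ell_k^*,&\ell_k^1<\ell_k^0\wedge\ell_k^*,\\0,&\text{otherwise.}\end{cases}
$$

The procedure is that of Section 3, still with $a=b=\infty$ when $l=u$, but with

$$
\begin{aligned}
\hat T_{k,1}&=\inf\{n:\lambda_k^*>a,\ \text{ or }\ \lambda^*_{(l+1)}<0<\lambda_k^*\text{ and }\lambda_k^*>\lambda^*_{(l+1)}+c\},\\
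\hat T_{k,2}&=\inf\{n:\lambda_k^*<-b,\ \text{ or }\ \lambda_k^*<0<\lambda^*_{(u)}\text{ and }\lambda_k^*<\lambda^*_{(u)}-d\}.
\end{aligned}
$$

### 6.2. Distributional assumptions

For all $k$ and $\theta,\theta'\in\Theta_k$, we assume that there is $I_k(\theta,\theta')>0$ such that, for every $\epsilon>0$,

$$
\mathrm P_{k,\theta}\big(\ell_k(n,\theta)-\ell_k(n,\theta')>n(I_k(\theta,\theta')+\epsilon)\big)\to0. \tag{6.1}
$$

Again, XF assume the almost sure version. For each $A\in\Pi$ and $\boldsymbol\theta\in\boldsymbol\Theta_A$, we also assume that

$$
I_k:=\inf_{\theta'\in\Theta_k^0}I_k(\theta_k,\theta')>0\quad(k\in A),\qquad 
J_k:=\inf_{\theta'\in\Theta_k^1}I_k(\theta_k,\theta')>0\quad(k\notin A). \tag{6.2}
$$

Finally, with $\mu_k$ as in Section 2.2, we assume that for every $k$ and $\epsilon>0$,

$$
\sum_n\mathrm P_{\boldsymbol\theta}\big(\ell_k^*(n)-\ell_k^{s}(n)\le n(\mu_k-\epsilon)\big)<\infty,\qquad s=\mathbf 1\{k\notin A\}. \tag{6.3}
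$$

### 6.3. Asymptotic optimality

**Theorem 6.1.** *Under (6.1)–(6.3), Theorem 5.1 holds for every $A\in\Pi$ and $\boldsymbol\theta\in\boldsymbol\Theta_A$, with $\Delta^*$ and $\mathrm E_{\boldsymbol\theta}$ in place of $\Delta$ and $\mathrm E_A$, and with the constants in (6.2).*

*Proof.* See Appendix B. ∎

## 7. Generalization to other global error metrics

The reduction of He and Bartroff (2021), used in Section 8 of XF, applies unchanged. Consider a pair of error metrics that are at most $C_1$ times the probabilities in (2.1) for $\hat\chi$, and at least $C_2$ times those probabilities for every procedure. The false discovery and non-discovery rates are an example, with $C_1=1$ and $C_2=1/K$.

Thresholds designed for $(\alpha/C_1,\beta/C_1)$ then control the new metrics at levels $(\alpha,\beta)$. Every competitor that does so belongs to $\Delta(\alpha/C_2,\beta/C_2)$. Constant factors do not affect $|\log\alpha|$ or $|\log\beta|$ to first order, so (5.2) and (5.3) hold for the new metrics.

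## 8. Conclusion and open problems

The optimality theorem of XF reduces to the two tails of $S(n)$. A vanishing upper tail prevents any procedure from deciding early, and a summable lower tail makes $\hat\chi$ decide on time. We have not revisited their comparisons with decentralized and synchronous procedures, or their second-order bounds.

Inequality (4.4) also applies to procedures that stop sampling a stream once its decision is made. Inequality (4.3), however, relies on all streams being observed at time $n$. Our argument therefore does not settle the problem, raised by XF, of optimality with prior information in that setup.

## Appendix A

In this appendix we prove Propositions 4.1 and 4.2 and Theorem 5.1. By Remark 3.1, only one half of each symmetric statement needs a proof.

By independence, the log-likelihood ratio of $\mathrm P_A$ against $\mathrm P_C$ on $\mathcal F(n)$ is

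$$
\lambda_{A,C}(n)=\sum_{k\in A\setminus C}\lambda_k(n)-\sum_{k\in C\setminus A}\lambda_k(n).
$$

Integrating the density $e^{\lambda_{A,C}(n)}$ with respect to $\mathrm P_C$ gives

$$
\mathrm P_A\big(\Gamma\cap\{\lambda_{A,C}(n)\le x\}\big)\le e^x\,\mathrm P_C(\Gamma),\qquad\Gamma\in\mathcal F(n). \tag{A.1}
$$

**Proof of Proposition 4.1.** Fix $j\notin A$, and let $B=A\cup\{j\}$ and $\Gamma_n=\{\hat T_{j,1}=n\}$. Since $|B|\ge l+1$, some $k\in B$ has $\lambda_k(n)\le\lambda_{(l+1)}(n)$. Thus on $\Gamma_n$ either $\lambda_j(n)\ge a$, or $\lambda_j(n)\ge\lambda_k(n)+c$ for some $k\in B$, which must differ from $j$ because $c>0$.

These alternatives say that $\lambda_{A,B}(n)\le-a$, or that $\lambda_{A,B\setminus\{k\}}(n)\le-c$ for some $k\in A$. By (A.1),

$$
\mathrm P_A(\Gamma_n)\le e^{-a}\,\mathrm P_B(\Gamma_n)+e^{-c}\sum_{k\in A}\mathrm P_{B\setminus\{k\}}(\Gamma_n).
$$

The events $\Gamma_n$ are disjoint, so summing over $n$ and then over $j$ gives the claim. ∎

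**Proof of Proposition 4.2.** If $|A|=l$, then $A^c$ has $K-l$ elements, so $\max_{j\notin A}\lambda_j(n)\ge\lambda_{(l+1)}(n)$. Hence, whether $|A|=l$ or $|A|>l$, the inequality $S(n)\ge h$ implies $\hat T_{i,1}\le n$. This proves (4.3).

For (4.4), note that $S(n)=\min_C\lambda_{A,C}(n)$. The minimum is over the single set $A\setminus\{i\}$ if $|A|>l$, and over the sets $(A\setminus\{i\})\cup\{j\}$, $j\notin A$, if $|A|=l$. There are at most $K$ such sets, all belong to $\Pi$, and none contains $i$.

The event $\Gamma=\{T_i\le n,\,D_i=1\}$ lies in $\mathcal F(n)$, and $\mathrm P_C(\Gamma)\le\alpha$ for each of these sets. So (A.1) gives $\mathrm P_A(\Gamma\cap\{S(n)\le x\})\le K\alpha e^x$. Outside $\Gamma$, either $T_i>n$ or $D_i=0$. Therefore

$$
\mathrm P_A(S(n)\le x)\le K\alpha e^x+\mathrm P_A(T_i>n)+\beta. \qquad ∎
$$

**Proof of Theorem 5.1.** Let $\rho$ be the denominator in (5.2), and let $0<\epsilon<\rho$. We have

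$$
S(n)=Z_i(n)+\mathbf 1\{|A|=l\}\min_{j\notin A}Z_j(n),\qquad \rho=\mu_i+\mathbf 1\{|A|=l\}\min_{j\notin A}\mu_j .
$$

If $S(n)/n>\rho+\epsilon$, then $Z_k(n)/n>\mu_k+\epsilon/2$ for some $k$, and likewise for downward deviations. So (2.2) and (2.3) give, respectively,

$$
\mathrm P_A\big(S(n)\le n(\rho+\epsilon)\big)\to1,\qquad M_\epsilon:=\sum_{n\ge1}\mathrm P_A\big(S(n)\le n(\rho-\epsilon)\big)<\infty .
$$

*Upper bound.* For $n\ge h/(\rho-\epsilon)$, (4.3) bounds $\mathrm P_A(\hat T_{i,1}>n)$ by the $n$-th term of $M_\epsilon$. Hence

$$
\mathrm E_A[\hat T_i]\le\sum_{n\ge0}\mathrm P_A(\hat T_{i,1}>n)\le\frac h{\rho-\epsilon}+1+M_\epsilon. \tag{A.2}
$$

In particular, $\hat\chi$ terminates for any thresholds. By Proposition 4.1, the choices (4.1) and (4.2) therefore put it in $\Delta(\alpha,\beta)$, and they clearly satisfy (5.1).

*Lower bound.* Take $n=\lfloor|\log\alpha|/(\rho+2\epsilon)\rfloor$ and $x=n(\rho+\epsilon)$, so that $\alpha e^x\le e^{-n\epsilon}$. Since $\mathrm E_A[T_i]\ge n\,\mathrm P_A(T_i>n)$, inequality (4.4) gives, as $\alpha,\beta\to0$,

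$$
\mathcal L_{i,A}(\alpha,\beta)\ge n\Big[\mathrm P_A\big(S(n)\le n(\rho+\epsilon)\big)-\beta-Ke^{-n\epsilon}\Big]\sim\frac{|\log\alpha|}{\rho+2\epsilon}. \tag{A.3}
$$

Finally, $\mathcal L_{i,A}(\alpha,\beta)\le\mathrm E_A[\hat T_i]$ and $h\sim|\log\alpha|$. Letting $\epsilon\to0$ in (A.2) and (A.3) proves (5.2). ∎

## Appendix B

In this appendix we prove Theorem 6.1. Remark 3.1 still applies. Fix $A\in\Pi$ and $\boldsymbol\theta\in\boldsymbol\Theta_A$, and set $W_k(n)=\ell_k^*(n)-\ell_k(n,\theta_k)$.

Given $\mathcal F(n-1)$, the estimates $\hat\theta_k(n-1)$ are fixed and the new observations are independent across streams. Each factor $e^{W_k(n)-W_k(n-1)}$ is then a one-step likelihood ratio against the true law, with conditional mean one. So $e^{W_k}$ and $e^{W_j+W_k}$, $j\ne k$, are nonnegative $\mathrm P_{\boldsymbol\theta}$-martingales started at $1$. We use the inequality of Ville (1939): such a martingale ever reaches $e^y$ with probability at most $e^{-y}$.

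*Error control.* By the definition of $\lambda^*$, a noise $j$ with $\lambda_j^*>0$ has $\lambda_j^*\le W_j$, and a signal $k$ with $\lambda_k^*<0$ has $-\lambda_k^*\le W_k$.

Suppose that $j\notin A$ and $\hat T_{j,1}=n$. As in Appendix A, some $k\in A\cup\{j\}$ has $\lambda_k^*(n)\le\lambda^*_{(l+1)}(n)$. Thus either $W_j(n)>a$, or $W_j(n)+W_k(n)>c$ for some $k\in A$. Ville's inequality now gives the bounds of Proposition 4.1.

*Upper bound.* Let $i\in A$, and define $h$, $\rho$ and $Z_k$ as before, using $\lambda_k^*$ and (6.2). Let $0<\epsilon<\min_k\mu_k/2$.

Take $k\in A$ and $y=n(\mu_k-\epsilon)>0$. If $\ell_k^*(n)-\ell_k^0(n)>y\ge W_k(n)$, then

$$
\ell_k^0(n)<\ell_k^*(n)-y\le\ell_k(n,\theta_k)\le\ell_k^1(n).
$$

Hence $\lambda_k^*(n)$ is given by the first line of its definition and exceeds $y$. Since $\mathrm P_{\boldsymbol\theta}(W_k(n)>y)\le e^{-y}$, condition (6.3) yields

$$
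\sum_n\mathrm P_{\boldsymbol\theta}\big(Z_k(n)\le n(\mu_k-\epsilon)\big)<\infty .
$$

The same holds for $k\notin A$ by symmetry.

Now let $n\ge h/(\rho-2\epsilon)$, and suppose that $Z_k(n)>n(\mu_k-\epsilon)$ for all $k$. Then $\lambda_k^*(n)$ is positive on $A$ and negative on $A^c$. If $|A|>l$, we have $\lambda_i^*(n)>a$. If $|A|=l$, we have $\lambda^*_{(l+1)}(n)=\max_{j\notin A}\lambda_j^*(n)<0$ and $\lambda_i^*(n)-\lambda^*_{(l+1)}(n)>c$. In both cases $\hat T_{i,1}\le n$.

Summing as in (A.2) gives $\mathrm E_{\boldsymbol\theta}[\hat T_i]\le h/(\rho-2\epsilon)+M$, where $M<\infty$ does not depend on the thresholds. This also proves termination.

*Lower bound.* As in XF, choose for each $k$ a parameter $\theta_k'$ in the hypothesis opposite to $\theta_k$, with $I_k(\theta_k,\theta_k')\le\mu_k+\epsilon$. Every procedure in $\Delta^*(\alpha,\beta)$ belongs to $\Delta(\alpha,\beta)$ for the simple problem in which stream $k$ has parameter $\theta_k$ or $\theta_k'$.

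The proof of (A.3) used (2.2) only under the true law, and (6.1) supplies this with the constants $\mu_k+\epsilon$. Hence

$$
\inf\{\mathrm E_{\boldsymbol\theta}[T_i]:\chi\in\Delta^*(\alpha,\beta)\}\gtrsim\frac{|\log\alpha|}{\rho+2\epsilon}.
$$

Letting $\epsilon\to0$ in the two bounds completes the proof. ∎

## References

Bartroff, J. and Song, J. (2014). Sequential tests of multiple hypotheses controlling type I and II familywise error rates. *J. Statist. Plann. Inference* 153, 100–114.

De, S. K. and Baron, M. (2012). Sequential Bonferroni methods for multiple hypothesis testing with strong control of family-wise error rates I and II. *Sequential Anal.* 31, 238–262.

Garivier, A. and Kaufmann, E. (2021). Nonasymptotic sequential tests for overlapping hypotheses applied to near-optimal arm identification in bandit models. *Sequential Anal.* 40, 61–96. arXiv:1905.03495.

He, X. and Bartroff, J. (2021). Asymptotically optimal sequential FDR and pFDR control with (or without) prior information on the number of signals. *J. Statist. Plann. Inference* 210, 87–99.

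Lai, T. L. (1981). Asymptotic optimality of invariant sequential probability ratio tests. *Ann. Statist.* 9, 318–333.

Liu, J. and Song, Y. (2026). Sequential multiple testing: a second-order asymptotic analysis. arXiv:2603.04685.

Robbins, H. and Siegmund, D. (1974). The expected sample size of some tests of power one. *Ann. Statist.* 2, 415–436.

Song, Y. and Fellouris, G. (2017). Asymptotically optimal, sequential, multiple testing procedures with prior information on the number of signals. *Electron. J. Stat.* 11, 338–363.

Song, Y. and Fellouris, G. (2019). Sequential multiple testing with generalized error control: an asymptotic optimality theory. *Ann. Statist.* 47, 1776–1803.

Tartakovsky, A., Nikiforov, I. and Basseville, M. (2014). *Sequential Analysis: Hypothesis Testing and Changepoint Detection.* CRC Press.

Ville, J. (1939). *Étude critique de la notion de collectif.* Gauthier-Villars.

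Wald, A. (1945). Sequential tests of statistical hypotheses. *Ann. Math. Statist.* 16, 117–186.

Xing, Y. (2026). Sequential multiple testing with multiple hypotheses and prior information on the hypothesis configuration. arXiv:2606.00839.

Xing, Y. and Fellouris, G. (2023). Asymptotically optimal sequential multiple testing with asynchronous decisions. arXiv:2304.09923. Numbering refers to the version of April 2023.
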